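\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algorithmic}
\newtheorem{Def}{Definition}[section]
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Cor}{Corollary}[section]
\newcommand{\B}{\mathcal B}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\1}{\mathbf 1}
\newcommand{\Reg}{\mathbf R}
\newcommand{\TAR}{\bar{\mathbf R}_{T,m}}
\newcommand{\mmse}{\operatorname{mmse}}

\title{Optimal task-similarity for learning-to-learn\\piecewise-Lipschitz functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online meta-learning over $T$ tasks, each consisting of $m$ piecewise-Lipschitz losses with dispersed discontinuities. Existing bounds on the task-averaged regret approach $O(V\sqrt m)$ at rates slower than $T^{-1/2}$, where $V$ measures the overlap of balls of one fixed radius around the task optima. We give a method with no tuned parameters that improves the rate to $1/T$ and the leading coefficient to at most $\min\{V,V^2\}$. When dispersion holds at all scales at once, as it does for independent smoothed instances, the coefficient improves further to a multiscale task-similarity $\Gamma$. We prove that $\Gamma$ is optimal up to a universal constant for every finitely supported distribution of optima, and that the $1/T$ term is minimax optimal. In data-driven algorithm design, these results reduce the part of the regret that does not shrink with task-similarity from order $\sqrt m$ to order $\log m$.
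\end{abstract}

\section{Introduction}

A meta-learner tries to make each new task cheaper by drawing on the tasks it has already solved, most often by choosing where the within-task algorithm starts. A theory of such methods should say which measure of similarity between tasks determines the achievable regret, and how many tasks are needed to achieve it. We answer both questions for non-convex losses with dispersed discontinuities \cite{bdv}, which arise when one tunes the parameters of a combinatorial algorithm \cite{gr}.

This setting was introduced by Balcan, Khodak, Sharma, and Talwalkar \cite{bkst}. For $T$ tasks of $m$ piecewise $L$-Lipschitz, $\beta$-dispersed losses on a subset of $\R^d$, their main theorem bounds the task-averaged regret by
\begin{equation}\label{eq:old}
\tilde O\left(\min\left\{\frac{\sqrt{BG}}{VT^{1/4}},\frac{(BG)^{1/4}}{T^{1/8}}\right\}+2V\right)\sqrt m+\tilde O((L+1)m^{1-\beta}).
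\end{equation}
Here $V^2$ is the smallest average negative log-mass that one distribution can give to the balls of radius $m^{-\beta}$ around the optima. The quantity $B^2$ is the KL-divergence of that distribution from uniform, and $G$ is of order $m^{\beta d}$. Guan and Xiong \cite{gx} improved the coefficient of $\sqrt m$ to $O(T^{-1/2+\alpha}+(\log T)^{9/2}/T+V)$ for any $\alpha\in(0,1/2)$, which is the best bound we know of.

Neither the rate nor the quantity $V$ is optimal. Dispersion forces nearby parameters to have similar losses at \emph{every} scale, so it is useful to know even roughly where the optimum lies. We design a chained version of the exponential forecaster that exploits this, and we initialize it with a weighted empirical distribution of past optima. Table~\ref{tab} summarizes the outcome.

\textbf{Faster rates and a smaller task-similarity.} Under the assumptions of \eqref{eq:old}, our main result (Theorem~\ref{thm:main}) has rate $1/T$, no dependence on $B$, and a leading coefficient $U\le\min\{V,V^2\}$. If dispersion holds uniformly over scales, the same algorithm also attains the coefficient $\Gamma_\kappa$, an average of $U$ over radii. Separately, Theorem~\ref{thm:ef} improves both the constant and the rate in \eqref{eq:old} while keeping the ordinary exponential forecaster.

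\textbf{Matching lower bounds.} For every finitely supported distribution of optima we construct tasks on which all learners, including those that know the distribution, have regret $\Omega(\Gamma_\kappa\sqrt m)$ for large $m$. The $1/T$ term is also tight, including its dependence on the dimension and on the number of distinct optima.

\textbf{Data-driven algorithm design.} The guarantees for algorithm configuration in \cite{bkst} contain an $O(\sqrt m)$ term that remains even when all tasks share an optimum. For independent smoothed instances we replace it by $O(d\log m)$.

\begin{table}[h]
\centering
\caption{The coefficient of $\sqrt m$ in the task-averaged regret. In the last column all parameters other than $T$ are held fixed.}\label{tab}
\begin{tabular}{lll}
\toprule
& Limit as $T\to\infty$ & Decay in $T$\\
\midrule
Balcan et al.\ \cite{bkst} & $2V$ & $\tilde O(T^{-1/4})$, or $\tilde O(T^{-1/8})$ for small $V$\\
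Guan and Xiong \cite{gx} & $O(V)$ & $O(T^{-1/2+\alpha})$\\
Theorem~\ref{thm:ef} & $V/\sqrt2$ & $O(\sqrt{(\log T)/T})$\\
Theorem~\ref{thm:main}(a) & $O(\min\{V,V^2\})$ & $O(1/T)$\\
Theorem~\ref{thm:main}(b), dispersion at all scales & $O(\Gamma_\kappa)$ & $O(1/T)$\\
Corollary~\ref{cor:minimax}, lower bounds & $\Omega(\Gamma_\kappa)$ & $\Omega(1/T)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related work}

Like \cite{bkst}, we analyze a meta-learner through upper bounds on its within-task regret, a strategy due to \cite{aruba}. Over finite action sets, the prior of exponential weights is meta-learned in \cite{ma}, and entropies of the optimal arms serve as task-similarities in \cite{bandit}. Reusing past solutions is also the idea behind mixing past posteriors \cite{bw}, which has been carried over to dispersed losses with a few recurring optima \cite{bds}. The simpler of our two initializations is the Blackwell--MacQueen urn \cite{bm}. We analyze it by combining the be-the-leader argument \cite{kv} with the self-consistency equation for censored data \cite{turnbull}.

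Chaining has been used to build online algorithms in \cite{cl,gg,cggg}. Majorizing measures \cite{talagrand} have been used to bound sequential complexities in \cite{bdr}, and generic chaining is combined with PAC-Bayesian bounds in \cite{ab}. We need an explicit algorithm that accepts any initialization and whose regret depends on the mass near the comparator, with distances defined by the realized losses. It uses second-order corrections in the spirit of \cite{cms} and cancels them between layers as in \cite{clw}. That the regret to a heavily weighted expert can be far below $\sqrt m$ goes back to \cite{ekmw}.

Our lower bound rests on a Gaussian inequality (Lemma~\ref{lem:gauss}) for which we claim no novelty. It is a variant, stated in terms of ball masses, of Liu's majorizing measure theorem for a prescribed law \cite{liu}. We prove it by Zadik's Bayesian method \cite{zadik}; see also \cite{lz}. Our part is the reduction from dispersed tasks with prescribed optima.

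\section{Preliminaries and multiscale learning of dispersed functions}

We first fix the protocol. We then give a within-task algorithm whose regret depends on its initialization at all scales, and read a notion of task-similarity off its guarantee.

\subsection{Meta-learning setup}

Let $C\subset\R^d$ be compact and contained in a ball of radius $R$. In round $i\in[m]$ of task $t\in[T]$, the learner draws a point from a distribution $p_{t,i}$ on $C$ and then observes a loss $\ell_{t,i}:C\to[0,1]$. As in \cite{bkst}, one minimizer $\rho_t^*$ of $\sum_i\ell_{t,i}$ is revealed when the task ends, and we call it the optimum of the task. The \textbf{within-task regret} and \textbf{task-averaged regret} are
\[
\Reg_{t,m}=\sum_{i=1}^m\Big(\int\ell_{t,i}\,dp_{t,i}-\ell_{t,i}(\rho_t^*)\Big),\qquad \TAR=\frac1T\sum_{t=1}^T\Reg_{t,m}.
\]
These already average over the learner's draws, so the remaining randomness is that of the tasks. Losses, and the suprema formed from them, are assumed measurable.

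We write $\B(x,r)$ for the closed Euclidean ball, and $\lesssim$ and $\asymp$ hide only universal constants. Two functions appear throughout:
\[
\phi(h)=\min\{h,\sqrt h\},\qquad \Lambda(r)=1+d\max\{0,\log(2R/r)\}.
\]
The function $\phi$ is increasing, concave and subadditive, and $\phi(h)\ge1-e^{-h}$.

We also fix a probability measure $u$ on $C$ such that
\begin{equation}\label{eq:base}
u(\B(x,2r))\ge e^{-\Lambda(r)}\qquad\text{for all }x\in C,\ r>0.
\end{equation}
To obtain one, draw a uniform point of the enclosing ball and move it to a nearest point of $C$. The draw lands in $\B(x,r)$ with probability at least $\min\{1,r/(2R)\}^d$, and in that case it is moved to a point of $\B(x,2r)$.

\subsection{Learning piecewise-Lipschitz functions}

The losses $\ell_1,\dots,\ell_m$ of a task define a pseudometric and its modulus of continuity,
\[
\Delta(x,y)=\sum_{i=1}^m|\ell_i(x)-\ell_i(y)|,\qquad \omega(\epsilon)=\sup_{\|x-y\|\le\epsilon}\Delta(x,y).
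\]
We add a subscript $t$ when the task matters.

\begin{Def}[\cite{bdv,bkst}]
Random losses are \textbf{$\beta$-dispersed} with Lipschitz constant $L$, for $\beta\in(0,1]$, if for every $\epsilon\ge m^{-\beta}$
\[
\E\max_{\|x-y\|\le\epsilon}\big|\{i:\ell_i(x)-\ell_i(y)>L\|x-y\|\}\big|=\tilde O(\epsilon m).
\]
\end{Def}

This gives $\E\,\omega(\epsilon)=\tilde O((L+1)\epsilon m)$ for each such $\epsilon$. Our sharpest bound asks for the same linear growth with the supremum over scales inside the expectation. Section~\ref{sec:app} verifies this for independent smoothed instances.

\begin{Def}
Random losses are \textbf{$(\kappa,g)$-dispersed} if $\E\sup_{x,y\in C}\big[\Delta(x,y)-\kappa m\|x-y\|\big]\le g$.
\end{Def}

The exponential forecaster with initialization $w$ and step-size $\lambda$ plays $p_i(dz)\propto e^{-\lambda\sum_{k<i}\ell_k(z)}w(dz)$. One step-size cannot suit all scales: it should be small when choosing among distant points and large when choosing among close ones. Algorithm~\ref{alg:chain} therefore runs a short Markov chain whose step-sizes grow geometrically. Each transition is an exponential forecaster with a quadratic penalty, which keeps it near points whose losses resemble those of the current state. The function $\ell_i^{(j)}(y)$ is the expected loss of running the last $j$ transitions from $y$.

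\begin{algorithm}[h]
\caption{Chained exponential forecaster}\label{alg:chain}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a probability measure $w$ on $C$.
\STATE Set $J=\lceil\log_8(6m)\rceil$ and $\eta_j=8^{-j}$ for $j\ge0$. Fix any $y_J\in C$.
\FOR{$i=1,\dots,m$}
\STATE For $j\in[J]$ and $y\in C$, define the probability measure
\[
P_{i,j}(y,dz)\propto\exp\Big(-\sum_{k<i}\Big[\eta_j\big(\ell_k^{(j-1)}(z)-\ell_k(y)\big)+3\eta_j^2\big(\ell_k^{(j-1)}(z)-\ell_k(y)\big)^2\Big]\Big)w(dz).
\]
\STATE Draw $y_{j-1}\sim P_{i,j}(y_j,\cdot)$ for $j=J,\dots,1$. Play $y_0$ and observe $\ell_i$.
\STATE Set $\ell_i^{(0)}=\ell_i$ and $\ell_i^{(j)}(y)=\int\ell_i^{(j-1)}(z)P_{i,j}(y,dz)$ for $j=1,\dots,J$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{Thm}\label{thm:chain}
For any losses $\ell_1,\dots,\ell_m:C\to[0,1]$, any $x\in C$ and any $g\ge0$, the distributions $p_i$ played by Algorithm~\ref{alg:chain} satisfy
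\[
\sum_{i=1}^m\Big(\int\ell_i\,dp_i-\ell_i(x)\Big)\le1+10g+80\int_0^{\sqrt m}\phi(H(\sigma))\,d\sigma,
\]
where $H(\sigma)=-\log w\{z:\Delta(x,z)\le g+\sigma^2\}$.
\end{Thm}

Taking $g=\omega(r)$ and bounding $H(\sigma)$ by $-\log w(\B(x,r))$ recovers, up to constants, the bound of the exponential forecaster with its step-size tuned in hindsight. The theorem improves on that bound in two ways: $H$ decreases with $\sigma$, and $\phi$ is linear near zero.

For piecewise-constant losses, all functions in Algorithm~\ref{alg:chain} are constant on the cells of the common refinement of the pieces seen so far. With $M$ cells of known $w$-mass, a round takes $O(JM^2)$ arithmetic operations.

\subsection{Task-similarity}

For a distribution $\mu$ on $C$ and a radius $r>0$, define
\[
V(r)^2=\inf_q\int\log\frac1{q(\B(x,r))}\,\mu(dx),\qquad U(r)=\inf_q\int\phi\Big(\log\frac1{q(\B(x,r))}\Big)\mu(dx),
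\]
where $q$ ranges over probability measures on $\R^d$. Both are non-increasing in $r$, and Jensen's inequality gives $U(r)\le\min\{V(r),V(r)^2\}$. The \textbf{multiscale task-similarity} is
\begin{equation}
\Gamma_\kappa(\mu)=\int_0^1U(s^2/\kappa)\,ds.
\end{equation}
Unless another $\mu$ is named, it is the empirical distribution of $\rho_1^*,\dots,\rho_T^*$. In that case $V(m^{-\beta})$ is at most the quantity $V$ in \eqref{eq:old}.

Two examples show how much smaller $\Gamma_\kappa$ can be.

\emph{Nearby optima.} Suppose $\mu$ is supported in a ball of radius $\delta\le1/\kappa$. Then $U(r)=0$ for $r\ge\delta$. For $r<\delta$, taking $q$ uniform on an $r$-net gives $U(r)\le\sqrt{d\log(3\delta/r)}$. Integrating, $\Gamma_\kappa\le2\sqrt{d\kappa\delta}$. If $\mu$ is uniform on the ball, then Jensen's inequality gives $V(m^{-\beta})^2\ge d\log(\delta m^\beta)$. This diverges with $m$ however small $\delta$ is.

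\emph{Outlying tasks.} Suppose $\mu$ puts mass $1-p$ on one point and $p/N$ on each of $N$ others, all more than $2r$ apart. Then $V(r)\ge\sqrt{p\log(N/p)}$. Taking $q=\mu$ shows that $U(r)$ and $\Gamma_\kappa$ are at most $p+p\sqrt{\log(N/p)}$. The factor $\sqrt p$ paid for outliers thus becomes $p$.

The cost of locating the optima will depend on their \textbf{packing number} $K(r)$. This is the largest number of tasks whose optima are pairwise more than $2r$ apart, so $K(0)$ counts the distinct optima. For $r>0$ the corresponding $r$-balls are disjoint, and hence
\begin{equation}\label{eq:K}
K(r)\le\min\{T,(1+R/r)^d\},\qquad K(r)\log K(r)\le TV(r)^2.
\end{equation}

\section{An algorithm for meta-learning at all scales}

To use Theorem~\ref{thm:chain} we need initializations that are nearly optimal at every radius at once. It suffices to put point masses on past optima. For $\alpha\in\{1,2\}$, define the probability measures
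\begin{equation}\label{eq:init}
w_t^{(\alpha)}=\frac1{t^\alpha}\Big(u+\sum_{s<t}\big((s+1)^\alpha-s^\alpha\big)\delta_{\rho_s^*}\Big).
\end{equation}
Computing them requires no discretization and no optimization.

\subsection{Meta-learning the initialization}

The factor $B$ in \eqref{eq:old} reflects a real obstacle: no learner has sublinear worst-case regret on the losses $-\log w(\B(\rho_t^*,r))$. On the line, an adversary can maintain an interval $I$ of length at most $2r$ that lies in all previous balls. The two outer thirds of $I$ lie in disjoint balls of radius $r$. The adversary plays the ball of smaller mass and replaces $I$ by that third. The learner then pays at least $\log2$ per task, although $V(r)=0$.

The obstacle disappears if the learner is scored on balls of twice the radius. This changes the dispersion term only by a constant factor.

\begin{Lem}\label{lem:exact}
For every sequence of optima and every $r>0$,
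\[
\sum_{t=1}^T\log\frac1{w_t^{(1)}(\B(\rho_t^*,2r))}\le TV(r)^2+K(r)\big(\Lambda(r)+\log T\big).
\]
\end{Lem}

The excess is logarithmic in $T$, whereas the corresponding term in \cite{bkst} is of order $T^{3/4}$. For Algorithm~\ref{alg:chain} we need an analogue with $\phi$ inside the sum. Here we take $\alpha=2$, so that the total weight an outlier receives over all later tasks is bounded.

\begin{Lem}\label{lem:phi}
For every sequence of optima and every $r>0$,
\[
\sum_{t=1}^T\phi\Big(\log\frac1{w_t^{(2)}(\B(\rho_t^*,4r))}\Big)\le24\,TU(r)+6K(r)\sqrt{\Lambda(r)}.
\]
\end{Lem}

\subsection{Meta-learning the step-size}

Algorithm~\ref{alg:chain} has no step-size to learn. The ordinary forecaster is cheaper to run, however, so we record what Lemma~\ref{lem:exact} gives for it. The step-size rule below is a variant of the follow-the-leader rule in \cite{aruba,bkst}.

\begin{Thm}\label{thm:ef}
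Fix $r>0$. Let $b=\Lambda(r)+\log T$ and $f_t=-\log w_t^{(1)}(\B(\rho_t^*,2r))$. On task $t$, run the exponential forecaster with initialization $w_t^{(1)}$ and step-size $\lambda_t=\sqrt{8(b+\sum_{s<t}f_s)/(mt)}$. Then
\[
\TAR\le\sqrt{\frac m2}\left(\sqrt{V(r)^2+\frac{(K(r)+1)b}T}+\frac12\sqrt{\frac bT}\right)+\frac1T\sum_{t=1}^T\omega_t(2r).
\]
For $\beta$-dispersed tasks and $r=m^{-\beta}$, the last term has expectation $\tilde O((L+1)m^{1-\beta})$.
\end{Thm}

\subsection{Putting the pieces together}

We now combine Theorem~\ref{thm:chain} with Lemma~\ref{lem:phi}. The resulting method is given none of $T,\beta,L,\kappa,g$ or $r$.

\begin{Thm}\label{thm:main}
On each task $t$, run Algorithm~\ref{alg:chain} with initialization $w_t^{(2)}$.
\begin{enumerate}
\item[(a)] If every task is $\beta$-dispersed with Lipschitz constant $L$, then for $r=m^{-\beta}$
\[
\E\,\TAR\lesssim\sqrt m\;\E\left[U(r)+\frac{K(r)\sqrt{\Lambda(r)}}T\right]+\tilde O((L+1)m^{1-\beta}).
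\]
\item[(b)] If every task is $(\kappa,g)$-dispersed, then for every $r\ge0$
\[
\E\,\TAR\lesssim\sqrt m\;\E\left[\Gamma_\kappa+\frac{K(r)\sqrt{d\log(2+\kappa R)}}T\right]+\kappa mr+g+1.
\]
For $r>0$, one may replace $\Gamma_\kappa$ by $\min\{\Gamma_\kappa,U(r)\}$.
\end{enumerate}
\end{Thm}

\begin{proof}
For (a), set $r_s=r$ and $g_t=\omega_t(4r)$. For (b), set $r_s=r+s^2/\kappa$ and
\[
g_t=4\kappa mr+\sup_{x,y}\big[\Delta_t(x,y)-\kappa m\|x-y\|\big].
\]
In both cases $g_t\ge0$, and $\|z-\rho_t^*\|\le4r_s$ implies $\Delta_t(\rho_t^*,z)\le g_t+4ms^2$. Substituting $\sigma=2s\sqrt m$ in Theorem~\ref{thm:chain} gives
\[
\Reg_{t,m}\le1+10g_t+160\sqrt m\int_0^1\phi\Big(\log\frac1{w_t^{(2)}(\B(\rho_t^*,4r_s))}\Big)ds.
\]
Average over $t$ and apply Lemma~\ref{lem:phi} for each $s$. For every realization of the tasks,
\[
\TAR\le1+\frac{10}T\sum_{t=1}^Tg_t+160\sqrt m\int_0^1\Big(24\,U(r_s)+\frac{6K(r_s)\sqrt{\Lambda(r_s)}}T\Big)ds.
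\]
Taking expectations proves (a). For (b), also use $U(r_s)\le U(s^2/\kappa)$, $K(r_s)\le K(r)$, and, when $r>0$, $U(r_s)\le U(r)$. Finally, Jensen's inequality gives $\int_0^1\sqrt{\Lambda(s^2/\kappa)}\,ds\le\sqrt{\Lambda(1/\kappa)+2d}\lesssim\sqrt{d\log(2+\kappa R)}$.
\end{proof}

Part (a) has the same hypotheses as \eqref{eq:old}. The number of tasks it needs is governed by the number $K(r)$ of clusters that actually occur, rather than by the number of small balls that fit in the domain.

Even when there are many clusters, the bound is never exponential in $d$. Indeed, for $r=m^{-\beta}$, \eqref{eq:K} gives $K(r)/T\le2\min\{V,V^2\}+1/T$. The bracket in (b), with $\min\{\Gamma_\kappa,U(r)\}$ in place of $\Gamma_\kappa$, is therefore at most a constant times
\[
\sqrt{d\log(2+\kappa R)}\,\Big(\min\{V,V^2\}+\frac1T\Big)
\]
for all $m$ and $T$. The same holds in (a) with $\sqrt{\Lambda(r)}$ as the first factor.

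\section{Meta-learning for data-driven algorithm design}\label{sec:app}

In algorithm configuration, dispersion is usually proved in two steps. One bounds the expected number of discontinuities in a small region, and then applies uniform convergence at an additive cost of order $\sqrt m$. Giving up a factor of two in the first bound makes the additive cost logarithmic.

\begin{Lem}\label{lem:indep}
Let $\ell_1,\dots,\ell_m:C\to[0,1]$ be independent and let $0<a\le A$. Suppose that for all $i$, all $x,y\in C$ and all $\epsilon>0$,
\[
\E|\ell_i(x)-\ell_i(y)|\le a\|x-y\|,\qquad \E\sup_{z\in C\cap\B(x,\epsilon)}|\ell_i(z)-\ell_i(x)|\le A\epsilon.
\]
Then the losses are $\big(2a,\ 8+4d\log(1+2ARm)\big)$-dispersed.
\end{Lem}

\begin{Cor}\label{cor:app}
Suppose the losses within each task are independent. Suppose also that, on any fixed ball of radius $\epsilon$, each loss fails to be $L$-Lipschitz with probability at most $a_0\epsilon$. Then for $\kappa=2(L+a_0)>0$ the method of Theorem~\ref{thm:main} satisfies
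\[
\E\,\TAR\lesssim o_T(1)+\sqrt m\,\E\,\Gamma_\kappa+d\log(2+\kappa Rm).
\]
\end{Cor}

\begin{proof}
Apply Lemma~\ref{lem:indep} with $a=A=L+a_0$, and then Theorem~\ref{thm:main}(b) with $r=1/(\kappa m)$. By \eqref{eq:K}, $K(r)$ is bounded independently of $T$.
\end{proof}

The corresponding bounds in \cite{bkst} have the form $o_T(1)+2V\sqrt m+O(\sqrt m)$. If the optima lie in an unknown ball of radius $\delta\le1/\kappa$, ours is $o_T(1)+O(\sqrt{d\kappa\delta m}+d\log(2+\kappa Rm))$.

\textbf{Greedy knapsack.} The family of \cite{gr} packs $n$ items in decreasing order of $v_j/s_j^\rho$, where $v_j$ is a value and $s_j$ is a size. Let the sizes be fixed in $[1,S]$. Let all values be independent, with densities on $[0,1]$ bounded by $D$. Items $j$ and $k$ of different sizes change order at $\rho=\log(v_j/v_k)/\log(s_j/s_k)$. Since $\log v_j$ has density at most $D$, this point has density at most $D\log S$. Corollary~\ref{cor:app} therefore applies to the normalized loss with $L=0$ and $a_0=n^2D\log S$.

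\textbf{Other problems.} For maximum weighted independent set, $\alpha$-Lloyd's clustering and integer quadratic programming, the proofs in \cite{bkst} bound the expected number of discontinuities in an interval by a multiple of its length. For independent instances, such an estimate is the hypothesis of Corollary~\ref{cor:app}.

\section{Lower bounds for every distribution of optima}

A single hard instance would not show that $\Gamma_\kappa$ is the right notion of similarity, since another quantity could be smaller elsewhere. We therefore prove a lower bound for each distribution separately. Let $g_m=16+8d\log(1+2\sqrt d\,\kappa Rm)$, and define
\[
\Gamma_\kappa^+(\mu)=\int_0^1\!\!\int\phi\Big(\log\frac1{\mu(\B(x,s^2/\kappa))}\Big)\mu(dx)\,ds\ \ge\ \Gamma_\kappa(\mu).
\]

\begin{Thm}\label{thm:lb}
There are universal constants $c,c'>0$ with the following property. Let $\kappa>0$ and $m\ge2$, and let $\mu$ be supported on $n$ points of $C$. Then there is a random $(\kappa,g_m)$-dispersed task, with piecewise-constant $\{0,1\}$-valued losses and an optimum of law $\mu$, on which every learner has expected regret at least
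\[
c\sqrt m\,\Gamma_\kappa^+(\mu)-c'm^{1/3}\log^{7/6}(2n).
\]
The learner may use any information independent of the task, including earlier independent tasks.
\end{Thm}

Since their losses are $\{0,1\}$-valued, these tasks are also $\beta$-dispersed for every $\beta\le1$. Together with Theorem~\ref{thm:main}(b), the lower bound determines two minimax values of the expected task-averaged regret.

\begin{Cor}\label{cor:minimax}
Consider sequences of $(\kappa,g_m)$-dispersed tasks.
\begin{enumerate}
\item[(a)] Let $\mu$ be finitely supported with $\Gamma_\kappa(\mu)>0$. Over i.i.d.\ tasks whose optimum has law $\mu$, the minimax value is $\asymp\Gamma_\kappa(\mu)\sqrt m$ for all sufficiently large $m$ and $T$.
\item[(b)] Let $C$ be a ball of radius $R\ge2/\kappa$, and let $1\le K\le\min\{T,(\kappa R)^d\}$ be an integer. Over sequences with at most $K$ distinct optima, the minimax value for all sufficiently large $m$ is
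\[
\asymp\sqrt m\Big(\sqrt{\log K}+\frac KT\sqrt{d\log(\kappa R)}\Big).
\]
\end{enumerate}
\end{Cor}

\section{Conclusion}

For losses dispersed at all scales, the regret achievable by meta-learning is determined up to constants by a multiscale measure of how the task optima are spread. A chained forecaster started from past optima attains it at rate $1/T$ without tuning. The constants in Theorem~\ref{thm:main} are large, and we have not evaluated the method empirically. It remains open whether the $m^{1/3}$ error in Theorem~\ref{thm:lb} can be made logarithmic, and whether similar guarantees hold under bandit feedback.

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:chain}}

For $|a|\le1/8$ we have $(a+3a^2)^2\le2a^2$. Since $e^{-y}\le1-y+y^2$ on $[-1,1]$, it follows that
\begin{equation}\label{eq:elem}
e^{-a-3a^2}\le1-a-a^2\qquad(|a|\le1/8).
\end{equation}
For $0\le j\le J$, define
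\[
G_j(y)=\sum_{i=1}^m\Big[\ell_i^{(j)}(y)+\eta_j\big(\ell_i^{(j)}(y)-\ell_i(y)\big)^2\Big].
\]
Then $G_0=\sum_i\ell_i$, and the total loss of the algorithm is $\sum_i\ell_i^{(J)}(y_J)\le G_J(y_J)$.

\emph{One transition.} Fix $j\in[J]$ and $y\in C$. Put $a_i(z)=\ell_i^{(j-1)}(z)-\ell_i(y)\in[-1,1]$. Its mean under $P_{i,j}(y,\cdot)$ is $\bar a_i=\ell_i^{(j)}(y)-\ell_i(y)$. Let
\[
W_i=\int\exp\Big(-\sum_{k<i}(\eta_ja_k+3\eta_j^2a_k^2)\Big)dw.
\]
By \eqref{eq:elem} and Jensen's inequality,
\[
W_{i+1}/W_i\le1-\eta_j\bar a_i-\eta_j^2\bar a_i^2\le\exp(-\eta_j\bar a_i-\eta_j^2\bar a_i^2).
\]
Since $W_1=1$, this gives $W_{m+1}\le\exp(-\eta_j(G_j(y)-G_0(y)))$.

In the other direction, $a_i(z)^2\le2(\ell_i^{(j-1)}(z)-\ell_i(z))^2+2|\ell_i(z)-\ell_i(y)|$ and $6\eta_j\le\eta_{j-1}$. Therefore
\[
\sum_i\big(a_i(z)+3\eta_ja_i(z)^2\big)\le G_{j-1}(z)-G_0(y)+6\eta_j\Delta(y,z).
\]
Inserting this in the definition of $W_{m+1}$ and cancelling $G_0(y)$ yields
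\begin{equation}\label{eq:rec}
e^{-\eta_jG_j(y)}\ge\int\exp\big(-\eta_jG_{j-1}(z)-6\eta_j^2\Delta(y,z)\big)w(dz).
\end{equation}

\emph{Chaining the transitions.} Let $\psi(\eta)=-\log\int e^{-\eta^2\Delta(x,z)}w(dz)$ and $S_j=\sum_{k=1}^j\psi(\eta_{k-1})/\eta_k$. We claim that
\[
G_j(y)\le G_0(x)+S_j+6\eta_j\Delta(x,y)\qquad\text{for all }y\in C.
\]
For $j=0$ this follows from the definition of $\Delta$. For the inductive step, insert the claim for $j-1$ in \eqref{eq:rec} and use $\Delta(y,z)\le\Delta(x,y)+\Delta(x,z)$. The coefficient of $-\Delta(x,z)$ in the exponent becomes $6\eta_j\eta_{j-1}+6\eta_j^2=54\eta_j^2\le\eta_{j-1}^2$. Thus
\[
e^{-\eta_jG_j(y)}\ge\exp\big(-\eta_j(G_0(x)+S_{j-1})-6\eta_j^2\Delta(x,y)-\psi(\eta_{j-1})\big),
\]
which is the claim for $j$. As $6\eta_J\Delta(x,y_J)\le6\eta_Jm\le1$, the regret against $x$ is at most $1+8\sum_{j\ge0}\psi(\eta_j)/\eta_j$.

\emph{Passing to ball masses.} Let $D=\sqrt{\max\{\Delta(x,z)-g,0\}}$ with $z\sim w$. Then $H(\sigma)=-\log\Pr(D\le\sigma)$ is non-increasing and right-continuous, and it vanishes for $\sigma\ge\sqrt m$. Put $\psi_0(\eta)=-\log\E e^{-\eta^2D^2}$. We have $\psi(\eta)\le\eta^2g+\psi_0(\eta)$ and $8\sum_{j\ge0}\eta_j\le10$. It therefore suffices to show that
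\begin{equation}\label{eq:goal}
\sum_{j\ge0}\frac{\psi_0(\eta_j)}{\eta_j}\le10\int_0^\infty\phi(H(\sigma))\,d\sigma.
\end{equation}
Let $\bar\sigma$ be the least $\sigma\ge0$ with $H(\sigma)\le1$. We split the sum in two.

If $\eta_j\bar\sigma\le1$, then $\E e^{-\eta_j^2D^2}\ge e^{-2}$. On $[e^{-2},1]$ we have $-\log q\le\frac73(1-q)$, so $\psi_0(\eta_j)\le\frac73\E\min\{1,\eta_j^2D^2\}$. Summing two geometric series gives $\sum_j\min\{1/\eta_j,\eta_jD^2\}\le\frac{16}7D$. These indices therefore contribute at most
\[
\frac{16}3\E D=\frac{16}3\int_0^\infty(1-e^{-H(\sigma)})\,d\sigma\le\frac{16}3\int_0^\infty\phi(H(\sigma))\,d\sigma.
\]

If $\eta_j\bar\sigma>1$, let $\sigma_j$ be the least $\sigma\ge0$ with $H(\sigma)\le\eta_j^2\sigma^2$. Then $\sigma_j\le\bar\sigma$ and $\psi_0(\eta_j)\le\eta_j^2\sigma_j^2+H(\sigma_j)\le2\eta_j^2\sigma_j^2$. Moreover, $0<\sigma<\sigma_j$ implies $\eta_j<\sqrt{H(\sigma)}/\sigma$. These indices therefore contribute at most
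\[
\sum_j2\eta_j\sigma_j^2=\int_0^{\bar\sigma}4\sigma\sum_{j:\sigma_j>\sigma}\eta_j\,d\sigma\le\frac{32}7\int_0^{\bar\sigma}\sqrt{H(\sigma)}\,d\sigma.
\]
On $[0,\bar\sigma)$ we have $H>1$, so $\sqrt H=\phi(H)$. Since $\frac{16}3+\frac{32}7<10$, this proves \eqref{eq:goal}. \qed

\subsection{Proof of Lemma~\ref{lem:exact}}

In this proof and the next, we write $C_t=\B(\rho_t^*,r)$, $K=K(r)$, $\Lambda=\Lambda(r)$, and
\[
n_t=\big|\{s\le t:\|\rho_s^*-\rho_t^*\|\le2r\}\big|.
\]

Let $q_t$ maximize $\prod_{s\le t}q(C_s)$ over probability measures $q$, and call the maximum $Q_t$, with $Q_0=1$. The maximum is positive. It is attained because only the masses of finitely many cells matter. Differentiating in the direction of a point mass gives
\[
\sum_{s\le t}\frac{\1[z\in C_s]}{q_t(C_s)}\le t\qquad\text{for all }z.
\]
The left side has $q_t$-integral $t$, so equality holds $q_t$-almost everywhere. Integrating over $C_t$,
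\[
t\,q_t(C_t)=\sum_{s\le t}\frac{q_t(C_s\cap C_t)}{q_t(C_s)}\le n_t.
\]
Hence $Q_t\le Q_{t-1}q_t(C_t)\le Q_{t-1}n_t/t$, and so
\[
\sum_{t=1}^T\log(t/n_t)\le-\log Q_T=TV(r)^2.
\]

By \eqref{eq:base}, $w_t^{(1)}(\B(\rho_t^*,2r))\ge(n_t-1+e^{-\Lambda})/t$. The $t$-th term in the lemma is thus at most $\log(t/n_t)+a_{n_t}$, where $a_1=\Lambda$ and $a_k=\log\frac k{k-1}$ for $2\le k\le T$. Set $a_{T+1}=0$, and note that the sequence $a_k$ is non-increasing.

At most $kK$ tasks have $n_t\le k$. To see this, color these tasks in order with $k$ colors, each time avoiding the colors of the at most $k-1$ earlier tasks within distance $2r$. Each color class has at most $K$ members. Consequently
\[
\sum_ta_{n_t}=\sum_{k=1}^T(a_k-a_{k+1})\,|\{t:n_t\le k\}|\le K\sum_{k=1}^Ta_k=K(\Lambda+\log T).
\]
Adding the two bounds proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:phi}}

Let $H_t=-\log w_t^{(2)}(\B(\rho_t^*,4r))$. Fix a probability measure $q$ with $p_t:=q(C_t)>0$ for all $t$. Put $h_t=-\log p_t$ and $\Phi=\sum_t\phi(h_t)$. It suffices to prove that $\sum_t\phi(H_t)\le24\Phi+6K\sqrt\Lambda$.

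Any $k-1$ of the weights $2s+1$ in \eqref{eq:init} sum to at least $k^2-1$. So if $\B(\rho_t^*,4r)$ contains the optima of at least $k-1$ earlier tasks, then
\begin{equation}\label{eq:mass}
H_t\le2\log(t/k)+\begin{cases}\Lambda&\text{if }k=1,\\ \log(4/3)&\text{if }k\ge2.\end{cases}
\end{equation}

Let $\tau$ be a task maximizing $p_t$. Call $t$ \emph{near} if $\|\rho_t^*-\rho_\tau^*\|\le2r$, and \emph{far} otherwise. Let $N$ be the number of far tasks. For a far task, $C_t$ and $C_\tau$ are disjoint, so $p_t\le\min\{p_\tau,1-p_\tau\}\le1/2$. In particular $N\le\Phi/\log2\le\frac32\Phi$.

\emph{Far tasks.} Let $Y_t=p_t^2\sqrt{T/n_t}$. Then $2\log(T/n_t)=8h_t+4\log Y_t\le8h_t+Y_t^2$. Using \eqref{eq:mass} with $k=n_t$, together with $h_t\ge\log2$, we get $H_t\le9h_t+Y_t^2+\Lambda\1[n_t=1]$. Since $3\sqrt h\le4\phi(h)$ for $h\ge\log2$,
\[
\phi(H_t)\le\sqrt{H_t}\le4\phi(h_t)+Y_t+\sqrt\Lambda\,\1[n_t=1].
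\]
For any point $z$, the $k$-th task whose ball $C_t$ contains $z$ has $n_t\ge k$. Hence
\[
\sum_{t=1}^T\frac{p_t}{\sqrt{n_t}}=\int\sum_{t:z\in C_t}\frac1{\sqrt{n_t}}\,q(dz)\le2\sqrt T.
\]
It follows that
\[
\sum_{t\text{ far}}Y_t\le2T(1-p_\tau)\le2\sum_{t=1}^T(1-p_t)\le2\Phi.
\]
At most $K$ tasks have $n_t=1$. The far tasks therefore contribute at most $6\Phi+K\sqrt\Lambda$.

\emph{Near tasks.} The $k$-th near task occurs at a time $t\le k+N$, and its $4r$-ball contains all near optima. For $k=1$, \eqref{eq:mass} and subadditivity give $\phi(H_t)\le\sqrt\Lambda+2N$. For $k\ge2$, \eqref{eq:mass} gives $H_t\le\log(4/3)+2N/k$, and we distinguish two cases.

If $H_t>1$, then $N/k>1/3>\log(4/3)$, so $H_t\le3N/k$. Such tasks contribute at most $\sum_{k<3N}\sqrt{3N/k}\le6N$.

If $H_t\le1$, then $\phi(H_t)\le2(1-e^{-H_t})$. The mass $1-e^{-H_t}$ outside the ball comes only from $u$ and from far optima. Since $\sum_{t>s}t^{-2}\le2/(2s+1)$, such tasks contribute at most
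\[
2\sum_{t\ge1}\frac1{t^2}\Big(1+\sum_{s<t,\ s\text{ far}}(2s+1)\Big)\le4+4N.
\]

Adding all contributions,
\[
\sum_t\phi(H_t)\le6\Phi+12N+(K+1)\sqrt\Lambda+4\le24\Phi+6K\sqrt\Lambda,
\]
where we used $K,\Lambda\ge1$. \qed

\subsection{Proof of Theorem~\ref{thm:ef}}

Let $F_t=b+\sum_{s\le t}f_s$ and $v_t=\sqrt{F_{t-1}/t}$, so that $\lambda_t=v_t\sqrt{8/m}$. Applying Hoeffding's lemma in each round and telescoping, the total loss on task $t$ is at most
\[
\frac{\lambda_tm}8-\frac1{\lambda_t}\log\int e^{-\lambda_t\sum_i\ell_{t,i}}\,dw_t^{(1)}.
\]
Restricting the integral to $\B(\rho_t^*,2r)$ gives $\Reg_{t,m}\le\sqrt{m/8}\,(v_t+f_t/v_t)+\omega_t(2r)$.

Let $\hat v_t=\sqrt{F_t/t}\ge v_t$. We have $2\sqrt{tF_t}=t\hat v_t+F_t/\hat v_t$ and $2\sqrt{(t-1)F_{t-1}}\le(t-1)\hat v_t+F_{t-1}/\hat v_t$. Subtracting and summing over $t$ gives $\sum_t(\hat v_t+f_t/\hat v_t)\le2\sqrt{TF_T}$. Also $f_t\le b$ by \eqref{eq:base}, so
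\[
\sum_tf_t\Big(\frac1{v_t}-\frac1{\hat v_t}\Big)\le b\sqrt T\sum_t\big(F_{t-1}^{-1/2}-F_t^{-1/2}\big)\le\sqrt{bT}.
\]
Hence $\sum_t(v_t+f_t/v_t)\le2\sqrt{TF_T}+\sqrt{bT}$. Finally, $F_T\le TV(r)^2+(K(r)+1)b$ by Lemma~\ref{lem:exact}. \qed

\subsection{Proof of Lemma~\ref{lem:indep}}

A sum $S$ of independent $[0,1]$-valued variables satisfies $\E e^S\le e^{(e-1)\E S}\le e^{2\E S}$. For any $n$ such sums, Jensen's inequality then gives
\begin{equation}\label{eq:max}
\E\max_{k\le n}(S_k-2\E S_k)\le\log n.
\end{equation}

Let $\epsilon=1/(Am)$, and let $\mathcal N\subset C$ be an $\epsilon$-net of $C$ with $|\mathcal N|\le(1+2ARm)^d$. For $x'\in\mathcal N$, put
\[
\Omega(x')=\sum_i\sup_{z\in C\cap\B(x',\epsilon)}|\ell_i(z)-\ell_i(x')|,
\]
so that $\E\,\Omega(x')\le1$. If $x',y'\in\mathcal N$ are within $\epsilon$ of $x,y$ respectively, then
\[
\Delta(x,y)\le\Delta(x',y')+\Omega(x')+\Omega(y'),\qquad2\E\Delta(x',y')\le2am\|x-y\|+4.
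\]
Therefore
\[
\sup_{x,y}\big[\Delta(x,y)-2am\|x-y\|\big]\le4+\max_{x',y'\in\mathcal N}\big[\Delta(x',y')-2\E\Delta(x',y')\big]+2\max_{x'\in\mathcal N}\Omega(x').
\]
By \eqref{eq:max}, the right side has expectation at most $4+2\log|\mathcal N|+2(2+\log|\mathcal N|)$. \qed

\subsection{A Gaussian inequality for a prescribed law}

As noted in the introduction, the next lemma is a variant of a theorem of Liu \cite{liu}, and its proof adapts that of Zadik \cite{zadik}.

\begin{Lem}\label{lem:gauss}
Let $\mu$ have finite support $\mathcal X\subset C$. Let $(v_x)_{x\in\mathcal X}$ be unit vectors with
\[
\|v_x-v_y\|\ge D(x,y):=\min\big\{1,\sqrt{\kappa\|x-y\|}\big\},
\]
and let $Z$ be a standard Gaussian vector. Then for every $\varphi:\mathcal X\to\R$,
\[
\E\max_x\big(\langle Z,v_x\rangle-\varphi(x)\big)+\int\varphi\,d\mu\ \ge\ \frac1{20}\Gamma_\kappa^+(\mu).
\]
\end{Lem}

\begin{proof}
Let $X\sim\mu$ be independent of $Z$, and let $Y_s=sv_X+Z$. Write $I(s)$ for the mutual information between $X$ and $Y_s$, and set $\mmse(s)=\E\|v_X-\E[v_X\mid Y_s]\|^2$. The latter is non-increasing in $s$, since a lower signal strength can be simulated by adding noise. The I-MMSE identity \cite{gsv} states that $I(s)=\int_0^st\,\mmse(t)\,dt$.

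\emph{Reduction to mutual information.} Define
\[
\Psi(s)=\E\max_x\Big(\langle Z,v_x\rangle-\varphi(x)-\frac s2\|v_x-v_X\|^2\Big)+\int\varphi\,d\mu.
\]
The quantity to be bounded is $\Psi(0)$. Choosing $x=X$ shows that $\Psi\ge0$.

The expression being maximized equals $\langle Y_s,v_x\rangle-\varphi(x)-s$, so it has a maximizer $\hat x$ that is a function of $Y_s$. In particular $\E\|v_{\hat x}-v_X\|^2\ge\mmse(s)$. Using the same $\hat x$ at $s-\epsilon$ gives $\Psi(s-\epsilon)\ge\Psi(s)+\frac\epsilon2\mmse(s)$. Sum over $s=\epsilon,2\epsilon,\dots$ and let $\epsilon\to0$. With the I-MMSE identity and Tonelli's theorem, this gives
\begin{equation}\label{eq:area}
\Psi(0)\ge\frac12\int_0^\infty\mmse(s)\,ds=\frac12\int_0^\infty\frac{I(s)}{s^2}\,ds.
\end{equation}

\emph{Bounding the mutual information.} This step is the pairwise-distance bound of \cite{kt}. Let $f_x$ be the density of $Y_s$ given $X=x$. Put $f=\sum_y\mu(y)f_y$ and $q=\sum_y\mu(y)\sqrt{f_y}$. Evaluating all functions at $Y_s$,
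\[
I(s)=-\E\log\frac q{\sqrt{f_X}}-\E\log\frac f{q\sqrt{f_X}}.
\]
The second ratio has mean one, so the second term, with its sign, is nonnegative by Jensen's inequality. For the first term, apply Jensen's inequality conditionally on $X$ and use $\int\sqrt{f_xf_y}=e^{-s^2\|v_x-v_y\|^2/8}$. We obtain
\[
I(s)\ge\sum_x\mu(x)\chi_x(s/\sqrt8),\qquad\text{where}\quad\chi_x(s)=-\log\sum_y\mu(y)e^{-s^2D(x,y)^2}.
\]
With $A_x=\int_0^\infty\chi_x(s)s^{-2}ds$, \eqref{eq:area} now gives $\Psi(0)\ge\frac1{2\sqrt8}\sum_x\mu(x)A_x$.

\emph{Passing to ball masses.} Fix $x$. For $\sigma\in(0,1)$, let
\[
h(\sigma)=-\log\mu(\B(x,\sigma^2/\kappa))=-\log\mu\{y:D(x,y)\le\sigma\}.
\]
We bound $A_x$ in two ways. First, $\chi_x\ge1-e^{-\chi_x}$ and $\int_0^\infty(1-e^{-s^2D^2})s^{-2}ds=\sqrt\pi D$. Hence
\[
A_x\ge\sqrt\pi\sum_y\mu(y)D(x,y)=\sqrt\pi\int_0^1(1-e^{-h(\sigma)})\,d\sigma\ge\int_{\{h\le1\}}h(\sigma)\,d\sigma.
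\]

Second, let $E_s=\{\sigma\in(0,1):h(\sigma)>1,\ s^2\sigma^2\le h(\sigma)\}$. Take $\sigma\in E_s$ and write $h=h(\sigma)$. The function $a\mapsto-\log(e^{-h}+(1-e^{-h})e^{-a})$ is concave and vanishes at $0$. At $a=h$ it is at least $h-\log2\ge0.3h$, so it is at least $0.3a$ on $[0,h]$. Its value at $a=s^2\sigma^2$ is a lower bound on $\chi_x(s)$, so $\chi_x(s)/s^2\ge0.3\sigma^2$. As this holds for all $\sigma\in E_s$, we have $\chi_x(s)/s^2\ge0.6\int_{E_s}\sigma\,d\sigma$. Integrating over $s$ gives
\[
A_x\ge0.6\int_{\{h>1\}}\sqrt{h(\sigma)}\,d\sigma.
\]

Averaging the two bounds yields $A_x\ge0.3\int_0^1\phi(h(\sigma))\,d\sigma$. The lemma follows because $0.3/(2\sqrt8)>1/20$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lb}}

The first half of the task is pure noise. We choose a point of law $\mu$ on which this noise happened to be favorable, and we use the second half to make that point an exact optimum.

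\emph{The noise.} We use the random slabs of \cite{lsh}. Draw independently a standard Gaussian $\gamma\in\R^d$, a uniform $\upsilon\in[0,1]$, and uniform signs $(\zeta_j)_{j\in\mathbb Z}$. Set
\[
\xi(x)=\zeta_{\lfloor\kappa\langle\gamma,x\rangle+\upsilon\rfloor}.
\]
Two points $x,y$ fall in different slabs with probability $p(x,y)=\E\min\{1,\kappa\|x-y\|\,|\gamma_1|\}$. Since $\E\min\{1,|\gamma_1|\}\ge1/2$,
\begin{equation}\label{eq:slab}
\tfrac12\min\{1,\kappa\|x-y\|\}\le p(x,y)\le\kappa\|x-y\|,\qquad\E(\xi(x)-\xi(y))^2=2p(x,y).
\end{equation}

\emph{The task.} Let $k=\lfloor m/2\rfloor$, and let $\xi_1,\dots,\xi_k$ be independent copies of $\xi$. Let $S$ be the restriction of $\sum_i\xi_i$ to the support $\mathcal X$ of $\mu$. Among all couplings of $S$ with a point $X\sim\mu$, take one that maximizes $\E S(X)$, and draw $X$ from its conditional law given $S$. For $i\in[k]$, set
\[
\ell_i=(1-\xi_i)/2,\qquad\ell_{k+i}(z)=|\ell_i(z)-\ell_i(X)|.
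\]
If $m$ is odd, set $\ell_m=0$. For every $z$ we have $\ell_i(z)+\ell_{k+i}(z)\ge\ell_i(X)$, with equality at $z=X$. So $X$ minimizes the total loss, and we reveal it as the optimum.

\emph{Dispersion.} A ball of radius $\epsilon$ meets more than one slab with probability at most $2\kappa\epsilon\,\E\|\gamma\|\le2\kappa\epsilon\sqrt d$. Together with \eqref{eq:slab}, this shows that Lemma~\ref{lem:indep} applies to $\ell_1,\dots,\ell_k$ with $a=\kappa/2$ and $A=2\kappa\sqrt d$. These $k$ losses are therefore $(\kappa,g_m/2)$-dispersed. Each $\ell_{k+i}$ equals $\ell_i$ or $1-\ell_i$, so the second half exactly doubles $\Delta$. Hence the task is $(\kappa,g_m)$-dispersed.

\emph{Regret.} In each of the first $k$ rounds, the loss is independent of what the learner knows, so the learner pays $1/2$ in expectation. Over these rounds $X$ pays $(k-S(X))/2$, and afterwards it pays nothing. The expected regret is thus at least $\frac12\E S(X)$. Since $S$ takes finitely many values, linear programming duality gives
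\begin{equation}\label{eq:dual}
\E S(X)=\inf_{\varphi:\mathcal X\to\R}\Big\{\E\max_{x\in\mathcal X}\big(S(x)-\varphi(x)\big)+\int\varphi\,d\mu\Big\}.
\end{equation}

Choose unit vectors $v_x$ with $\langle v_x,v_y\rangle=\E\,\xi(x)\xi(y)$. By \eqref{eq:slab} they satisfy the hypothesis of Lemma~\ref{lem:gauss}. It remains to compare $S(x)$ with $\sqrt k\langle Z,v_x\rangle$, which we do by Lindeberg's method as in \cite{chatterjee}.

For $\theta>0$, let $F(y)=\theta^{-1}\log\sum_xe^{\theta(y_x-\varphi(x))}$. It exceeds $\max_x(y_x-\varphi(x))$ by an amount between $0$ and $\theta^{-1}\log n$. Its third derivative in a direction $e$ is $\theta^2$ times a third central moment of the entries of $e$, so it is at most $8\theta^2\|e\|_\infty^3$ in absolute value.

Replace the vectors $(\xi_i(x))_{x\in\mathcal X}$ one at a time by independent centered Gaussian vectors with the same covariance. The Taylor terms of order at most two have equal expectations. Each replacement therefore changes $\E F$ by at most
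\[
\tfrac43\theta^2\Big(1+\E\max_x|\langle Z,v_x\rangle|^3\Big)\lesssim\theta^2\log^{3/2}(2n).
\]
Taking $\theta=k^{-1/3}\log^{-1/6}(2n)$, we find that, uniformly in $\varphi$,
\[
\E\max_x\big(S(x)-\varphi(x)\big)\ge\E\max_x\big(\sqrt k\langle Z,v_x\rangle-\varphi(x)\big)-O\big(k^{1/3}\log^{7/6}(2n)\big).
\]
Insert this in \eqref{eq:dual} and apply Lemma~\ref{lem:gauss} to $\varphi/\sqrt k$. This gives
\[
\E S(X)\ge\frac{\sqrt k}{20}\Gamma_\kappa^+(\mu)-O\big(k^{1/3}\log^{7/6}(2n)\big),
\]
and the theorem follows since $m/3\le k\le m$. \qed

\subsection{Proof of Corollary~\ref{cor:minimax}}

Both $g_m$ and the error term of Theorem~\ref{thm:lb} are $o(\sqrt m)$, so they are absorbed for large $m$.

(a) For the lower bound, draw each task independently as in Theorem~\ref{thm:lb}. For the upper bound, use Theorem~\ref{thm:main}(b) with $r=0$. Here $K(0)$ is at most the support size of $\mu$. Also $\E\,\Gamma_\kappa\le\Gamma_\kappa(\mu)$, because the expectation of an infimum is at most the infimum of the expectations.

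(b) Taking $q$ uniform on the distinct optima gives $\Gamma_\kappa\le\sqrt{\log K}$. The upper bound then follows from Theorem~\ref{thm:main}(b) with $r=0$, since $\log(2+\kappa R)\le2\log(\kappa R)$.

For the lower bound, take a maximal subset of $C$ with pairwise distances greater than $1/\kappa$. Comparing volumes shows that it has $n\ge(\kappa R)^d$ points. The uniform distribution on any $n'$ of them has $\Gamma_\kappa^+=\phi(\log n')\gtrsim\sqrt{\log n'}$. We use two sequences of tasks.

In the first, all tasks are drawn independently as in Theorem~\ref{thm:lb} with $n'=K$. This forces task-averaged regret $\gtrsim\sqrt{m\log K}$.

In the second, only the first $K$ tasks are drawn in this way, now with $n'=n$. The remaining tasks have zero losses and optimum $\rho_1^*$. This forces task-averaged regret $\gtrsim\frac KT\sqrt{md\log(\kappa R)}$.

Both sequences have at most $K$ distinct optima, and the larger of the two bounds is at least half their sum. \qed

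\end{document}
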